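# Deciphering Hidden Nodes and Causal Directions in Resolvable Networks of Random Many-Level Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a fixed causal network whose variables have $q$ levels and whose regulated nodes are independent, uniformly random functions of $k\ge2$ parents each. Feedback is allowed, and only some nodes are measured. Under two counting conditions on the graph, we prove that the contingency table of the measured steady states determines the entire directed graph, with probability tending to one as $q\to\infty$. The comparison is with all networks that are no larger and do not generate many more observed patterns, whatever their functions. Explaining a polynomially small fraction of the data forces such a network to have the correct interactions, including the hidden ones. Explaining nearly all of the data forces the correct directions. For acyclic networks with measured sources, the two conditions are also necessary for identification from a polynomially small fraction. When they hold there, maximizing the functional chi-square recovers the graph from $O(q^k)$ noisy measurements of one readout.

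## 1 Introduction

Zhang and Song (2013) based network inference on the premise that an effect is a function of its causes, represented by a table with no parametric form. Their functional chi-square scores one interaction among measured variables at a time. They also proposed a broader thesis, supported by benchmark data: nonlinearity makes the structure of a largely unknown system more identifiable.

The hardest case for this thesis is a system in which most variables are not measured. An interaction between hidden variables has no contingency table of its own. A composition of tables is just another table, and there are no derivatives or coefficients from which to read its factors. If the functions are linear modulo a prime, then a readout is a linear form in the inputs, however many hidden nodes lie between them.

Here we prove the thesis for almost all choices of tables. We assume that the number of levels is large, that the in-degrees are equal, and that the graph satisfies two counting conditions. Among sufficiently specific models of no larger size, only the true graph can then explain the observations. For in-degree two, four measured variables suffice for networks with any fixed number of hidden nodes. The causal order need not be known, the sources may be hidden, and the graph may have cycles.

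The proof rests on the incompressibility of a random table. Suppose that a competing model spreads its information about one true table over many of its own entries. A sparse random sample of those entries would then give a short description of part of the true table, which is impossible. The competitor must therefore store each true table row by row. This forces it to reproduce the hidden interactions. If it explains nearly all observations, it has no entries to spare, and the many-to-one nature of each function fixes the direction.

## 2 Methods

### 2.1 Networks of random tables

A *network* is a finite directed graph without self-loops. Nodes without parents are *sources*, and the others are *regulated*. Every node takes values in $[q]=\{1,\dots,q\}$. A regulated node $v$ has a *table* $f_v:[q]^{\mathrm{pa}(v)}\to[q]$ and a *family* $F_v=\{v\}\cup\mathrm{pa}(v)$. A *steady state* is an assignment $x$ with $x_v=f_v(x_{\mathrm{pa}(v)})$ for every regulated $v$.

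The true network $N$ has node set $V$, a set $M$ of $n\ge2$ regulated nodes, and $m=|V|-n$ sources. Every regulated node has exactly $k\ge2$ parents, and every source has a child. All table values are independent and uniform on $[q]$. This is the many-level form of the random tables of Kauffman (1969). The graph is fixed, and "with high probability" means with probability tending to one as $q\to\infty$.

A set $O\subseteq V$ is *observed*, and the other nodes are *hidden*. Let $S$ be the set of steady states. The data are the contingency table of $x_O$ over $x\in S$, or a sample from it. We call $N$ *resolvable* if

- **(R1)** every nonempty set of $j$ hidden nodes meets at least $j+1$ families;
- **(R2)** the families of any $j\ge2$ regulated nodes together contain at least $j+k+1$ nodes.

Condition (R1) says that hidden variables take part in more equations than are needed to solve for them. Condition (R2) says that any group of two or more regulated nodes has more than $k$ regulators outside the group.

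### 2.2 Rival explanations

A *rival* is a network $N'$ on $q$ levels, together with tables, such that

- it has at most $|V|$ nodes, which include $O$;
- it has at most $n$ regulated nodes, each with at most $k$ parents;
- the set $S'_O$ of observed parts of its steady states has at most $q^{m+1/2}$ elements.

Its tables are arbitrary and may be chosen after seeing those of $N$. The last requirement excludes models that explain the data by allowing everything. It is automatic for acyclic networks with at most $m$ sources. A resolvable $N$ meets it with high probability, since $|S|=(1+o(1))q^m$ by Lemma 4.

The *coverage* of a rival is the fraction of $x\in S$ with $x_O\in S'_O$. It depends on $N$ only through the observed table. A rival has *the same families* as $N$ if some bijection of nodes fixes each observed node and carries its families onto those of $N$. It is *isomorphic* to $N$ if such a bijection is an isomorphism of directed graphs.

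### 2.3 Examples

The following networks are resolvable, with $k=2$ and four observed nodes.

**A cascade.** Let $x_i=f_i(x_{i-1},x_{i-3})$ for $4\le i\le n+3$. Observe $x_1,x_2,x_3$ and $x_{n+3}$.

**A feedback ring.** Let $x_i=f_i(x_{i-1},u_{i\bmod 3})$ for $i$ modulo $n$, where $3$ divides $n$. Observe the three sources and any one $x_i$. The reversed ring has the same families.

**Hidden sources.** Let $y_1=f_1(a,b)$, $y_2=f_2(b,c)$, $y_3=f_3(a,c)$ and $y_4=f_4(y_1,c)$. Observe only the $y_i$.

## 3 Results

### 3.1 Identification of interactions and directions

**Theorem 1.** *Let $N$ be resolvable. There is $\eta\in(0,1)$, depending only on the graph and $O$, such that the following hold with high probability, simultaneously for all rivals.*

*(a) A rival with coverage at least $q^{-\eta}$ has the same families as $N$. In particular, it has exactly $n$ regulated nodes.*

*(b) A rival with coverage at least $1-\eta$ is isomorphic to $N$.*

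Parts (a) and (b) are proved in Appendices B and C. Direction does require the stronger hypothesis. In the cascade, a rival with one reversed table attains coverage $1-1/e-o(1)$ (Appendix D).

### 3.2 An exact criterion for dose–response experiments

Suppose that $N$ is acyclic and that its sources, the doses, are observed. A *candidate* is an acyclic rival with the same sources. Its coverage is the fraction of dose combinations for which it predicts all observed nodes correctly.

**Theorem 2.** *In this setting, $N$ is resolvable if and only if every hidden node has a child and no regulated node has all its parents in the family of another regulated node.*

*If $N$ is resolvable, then with high probability every candidate with coverage at least $q^{-\eta}$ is isomorphic to $N$. If it is not, then with high probability some non-isomorphic candidate has coverage at least $1/\log q$.*

### 3.3 Recovery from noisy samples

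For a $q\times q$ table of counts $T_{ij}$ with total $T$, the functional chi-square of Zhang and Song (2013) equals

$$\chi_f^2=q\Big(\sum_{i,j}\frac{T_{ij}^2}{T_{i\cdot}}-\sum_j\frac{T_{\cdot j}^2}{T}\Big),$$

where empty rows are omitted.

**Theorem 3.** *Let $N$ be resolvable. For a sufficiently large constant $C$, independent of $q$, each statement holds with high probability.*

*(a) Observe $x_O$ for $T\ge Cq^k\log q$ independent uniform steady states, and let an adversary replace up to $\eta T/4$ observations. Every rival that maximizes the number of observations in $S'_O$ is isomorphic to $N$.*

*(b) In the setting of Section 3.2, let exactly one regulated node be observed, and fix $\delta\in(0,1]$, on which $C$ may depend. Draw $T\ge Cq^k$ independent uniform dose combinations. Independently for each, record the true readout with probability $\delta$ and a uniform level otherwise. Score a candidate by $\chi_f^2$ of its table of predicted against recorded levels. Every candidate with maximum score is isomorphic to $N$.*

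Condition (R2) gives $m\ge k+1$. The required sample sizes are therefore a vanishing fraction of the number of steady states.

## 4 Discussion

### 4.1 Related work on hidden structure and direction

Exact and adapted functional tests (Zhong and Song, 2019; Kumar and Song, 2022) refine the test for an interaction among measured variables. Entropic causal inference uses random functions on many levels to identify direction (Compton et al., 2020, 2022). Its graphs are on measured variables, with unobserved exogenous noise.

Hidden structure has been recovered under restrictions on the graph. Angluin et al. (1993) treat read-once formulas. Farhoodi et al. (2019) characterize the analytic and Boolean functions computed on binary trees with distinct inputs. For smooth acyclic networks with shared variables, Filom et al. (2020) derive necessary differential equations and conjecture a converse. Vizuete and Hendrickx (2024) identify nonlinear additive edge functions when the acyclic graph is known.

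Other results restrict the functions or allow internal access. Fefferman (1994) and Grillo and Montúfar (2026) identify neural networks with a prescribed activation. Angluin et al. (2008) learn large-alphabet circuits by injecting values into internal wires. Theorem 1 allows shared variables and cycles, uses no internal access, and applies to approximate explanations with arbitrary tables.

Several ideas in the proof come from elsewhere. Sampling the entries of a locally decodable encoding is due to Katz and Trevisan (2000). Compression arguments for random tables follow Gennaro and Trevisan (2000). Lemma 5 resembles the random restrictions used by Conlon and Gowers (2016). Lemma 7 concerns common information in the sense of Gács and Körner (1973). The count of variables minus equations is the predimension of Hrushovski (1993).

### 4.2 Implications for experimental design

In this model, the number of measured variables need not grow with the number of hidden nodes. What matters is that every group of interactions receives more than $k$ regulators from outside. The two parts of Theorem 1 also separate two goals. A weak fit already establishes which variables interact. Without knowledge of the sources, a wrong direction can still explain about 63% of the observations.

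### 4.3 Future work

The results concern a fixed graph with $q\to\infty$, and we give no numerical value for $\eta$. They say nothing about Boolean networks. The estimators use exhaustive search and assume that $k$, $n$ and $m$ are given. Noise enters the measurements but not the hidden nodes, and steady states are counted without regard to stability.

Unequal in-degrees remain open. Our argument compares the information in tables of equal size, and a sparse sample of a large table can hold all of a smaller one.

## Appendix A. Typical tables

In Appendices A–C, $N$ is resolvable and $q$ is sufficiently large. Implied constants do not depend on $q$ or on any tables.

**Measures.** A *row* of table $v$ is a tuple $z\in[q]^{F_v}$ satisfying its equation. The set $R_v$ of rows has $q^k$ elements. For $W\subseteq M$, let $\mu_W$ give mass $q^{|W|-|V|}$ to each $x\in[q]^V$ that satisfies the equations in $W$. Write $\mu=\mu_M$.

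For a function $g$ on $[q]^{F_t}$, let $\lambda(g)$ be its mean over all tuples and $\nu_t(g)$ its mean over $R_t$. We identify sets with their indicators. For $t\in W$, the *profile* of $E\subseteq[q]^V$ is

$$g_E(z)=q^{k+1}\mu_{W-t}\{x\in E:x_{F_t}=z\}.$$

For $z\in R_t$ this equals $q^k\mu_W\{x\in E:x_{F_t}=z\}$. Hence

$$\lambda(g_E)=\mu_{W-t}(E),\qquad \nu_t(g_E)=\mu_W(E).\tag{1}$$

Let $g_*$ be the profile of the whole space.

**Counting equations.** Put $d_W(B)=|B|-\#\{v\in W:F_v\subseteq B\}$. For $t\in W$,

$$d_{W-t}(B)-1=d_W(B)\ge k+1\quad(B\supsetneq F_t),\qquad d_{M-t}(B)\ge m+1\quad(B\supseteq O).\tag{2}$$

The first inequality is immediate if $B$ contains only one family from $W$, and follows from (R2) otherwise. The second is an equality for $B=V$, and follows from (R1) applied to $V\setminus B$ otherwise. By (R2), two families share at most $k-1$ nodes.

**Description length.** Fix a universal Turing machine. For a finite object, let $K$ be the length of the shortest binary program that produces it from $q$. Define $K_t$ likewise, with all true tables except $f_t$ as further input. Numerical functions whose length we measure are rational-valued. There are at most $2^L$ objects of length $L$. An object computed by a fixed procedure from boundedly many others has length at most a constant times one plus their total length.

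We call the tables *typical* if the following hold for all $W\subseteq M$, $t\in W$ and $B\subseteq V$.

- **(T1)** The pairs $(x,y)$ that agree exactly on $B$ have $\mu_W^{\otimes2}$-mass at most $q^{-d_W(B)}\log q$.
- **(T2)** $(\lambda+\nu_t)(|g_*-1|)\le q^{-1/3}$.
- **(T3)** Let $\Phi$ be a function on the possible tables at $t$ that changes by at most $1$ when one table value changes. Let $\mathbb E\Phi$ be its mean over all such tables. Then $|\Phi(f_t)-\mathbb E\Phi|\le\sqrt{(K_t(\Phi)+q)\,q^k}$.

**Lemma 4.** *The tables are typical with high probability. For typical tables, every $\mu_W$ has total mass $1+O(q^{-1/3})$.*

*Proof.* At most $q^{2|V|-|B|}$ pairs agree exactly on $B$. Both members of such a pair satisfy equation $v$ with probability $q^{-1}$ if $F_v\subseteq B$, and with probability at most $q^{-2}$ otherwise. The expected mass in (T1) is thus at most $q^{-d_W(B)}$, and Markov's inequality applies.

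For fixed $z$, the variable $g_*(z)$ has mean $1$. The same count and (2) bound its second moment by

$$\sum_{B\supseteq F_t}q^{k+1-d_{W-t}(B)}=1+O(1/q).$$

As $g_*$ is independent of $f_t$, the left side of (T2) has mean $O(q^{-1/2})$. Markov's inequality gives (T2), and (1) gives the total masses.

McDiarmid's (1989) inequality concerns a function of $r$ independent variables that changes by at most $1$ with each variable. It bounds the probability of a deviation from the mean exceeding $s$ by $2e^{-2s^2/r}$. Conditionally on the other tables, (T3) therefore fails at $t$ with probability at most $\sum_{L\ge0}2^L\cdot2e^{-2(L+q)}=o(1)$. ∎

From now on the tables are typical. For $g:[q]^{F_t}\to[0,1]$, apply (T3) to the sum of $g$ over the rows. For $D\subseteq[q]^{F_t}$, apply (T2). This gives

$$|\nu_t(g)-\lambda(g)|=O\Big(\sqrt{(K_t(g)+q)/q^k}\Big),\tag{3}$$

$$|\mu\{x_{F_t}\in D\}-\nu_t(D)|\le q^{-1/3}.\tag{4}$$

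For any rival, Cauchy–Schwarz, (T1) and (2) give

$$\mu_{M-t}\{x_O\in S'_O\}\le\big(q^{m+1/2}\cdot O(q^{-m-1}\log q)\big)^{1/2}\le q^{-1/5}.\tag{5}$$

The next lemma says that a profile built from arbitrary labels on the other tables has a short approximate description.

**Lemma 5.** *Let $t\in W$. For $v\in W-t$, let $\phi_v$ label the rows of table $v$ with strings of $O(\log q)$ bits. On the support of $\mu_{W-t}$, put*

$$h(x)=H\big(x,(\phi_v(x_{F_v}))_{v\in W-t}\big),\qquad\text{where }K(H)\le q^{k-1/2}.$$

*Let $g(\cdot,a)$ be the profile of $\{h=a\}$. There is $\tilde g$ with values in $[0,1]$ such that*

$$K_t(\tilde g)\le q^{k-1/(3n)},\qquad(\lambda+\nu_t)\big(\max_a|g(\cdot,a)-\tilde g(\cdot,a)|\big)\le q^{-1/5}.$$

*If $h$ is an indicator, then $|\mu_W(h)-\mu_{W-t}(h)|=O(q^{-1/(6n)})$.*

*Proof.* Put $r=|W|-1$ and $\rho=1/\lceil q^{1/(2n)}\rceil$. Keep each row of each table in $W-t$ independently with probability $\rho$. Define $\hat g$ like $g$, but count only those $x$ whose $r$ rows are all kept, and multiply by $\rho^{-r}$. This is an unbiased estimate of $g$.

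The contributions of two states are independent unless the states share a row in $W-t$. Therefore

$$\sum_a\operatorname{Var}\hat g(z,a)\le\rho^{-r}q^{2k+2}\,\mu_{W-t}^{\otimes2}\{x_{F_t}=y_{F_t}=z,\ x_{F_v}=y_{F_v}\text{ for some }v\in W-t\}.$$

Such pairs agree on a set strictly containing $F_t$. Let $E$ be the set of all pairs with this latter property. The $\lambda$-mean of the bound is at most $\rho^{-r}q^{k+1}\mu_{W-t}^{\otimes2}(E)$, and its $\nu_t$-mean is at most $\rho^{-r}q^k\mu_W^{\otimes2}(E)$. By (T1) and (2), both are $O(q^{-1/2}\log q)$.

By Markov's inequality, some sample has $O(\rho q^k)$ rows and satisfies

$$(\lambda+\nu_t)\big(\max_a|\hat g-g|\big)=O(q^{-1/4}\sqrt{\log q}).$$

Put $\tilde g=\min(\hat g,1)$. Since $g\le g_*$, truncation adds at most $q^{-1/3}$ to the error. The function $\tilde g$ is computed from $H$ and the kept rows with their labels, which gives the length bound. The last assertion follows from (1) and (3). ∎

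## Appendix B. Identification of the families

In this appendix and the next, we consider a sequence of typical tables and rivals with $q\to\infty$. A nonnegative quantity is *large* if it is at least $q^{-o(1)}$. It is *small* if it is $O(q^{-c})$ for some constant $c>0$. A subset of $S$ is large if its $\mu$-mass is large. An object is *$t$-simple* if $K_t/q^k$ is small. By (3) and (4), for a $t$-simple set $D$ the numbers $\lambda(D)$, $\nu_t(D)$ and $\mu\{x_{F_t}\in D\}$ differ by small amounts.

For each covered state $x\in S$, fix a steady state $x'$ of the rival with $x'_O=x_O$. The letter $\Omega$ always denotes a set of covered states. Rows of the rival's tables are called *entries*, and entries of different tables are regarded as distinct. The state $x$ *uses* the entries that occur in $x'$, one from each rival table.

**Lemma 6.** *Let $\Omega$ be large and $t\in M$. There are a large subset of $\Omega$ and a rival table such that, on this subset, $x_{F_t}$ and the entry used in that table determine each other.*

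*Proof.* By (T2), we may discard the states with $g_*(x_{F_t})>2$, where $W=M$. Let $\varepsilon$ be the mass of the remaining set $\Omega$, and put $\rho=1/\lceil(\varepsilon^{-1}\log q)^2\rceil$. Both are large.

Call an entry *heavy* if the states of $\Omega$ using it have mass greater than $q^{-k}/\rho$, and *light* otherwise. There are $O(\rho q^k)$ heavy entries. Define

$$\kappa=q^k\mu^{\otimes2}\{(x,y)\in\Omega^2:x_{F_t}=y_{F_t},\ x\text{ and }y\text{ use a common light entry}\}.$$

We claim that $\kappa$ is large. Otherwise, pass to a subsequence on which it is small.

Keep every heavy entry, and keep each light entry independently with probability $\rho$. Let $Y\subseteq S'_O$ consist of the observed parts of the rival steady states that contain only kept entries. Put

$$g(z)=\min\big\{2,\ \rho^{-n}q^{k+1}\mu_{M-t}\{x_{F_t}=z,\ x_O\in Y\}\big\}.$$

By (5), $\lambda(g)$ is small for every sample.

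For $x\in\Omega$, let $I_x$ indicate that all entries it uses are kept, and let $p_x=\mathbb EI_x\ge\rho^n$. For $z\in R_t$ we have $g(z)\ge\min\{2,\hat g(z)\}$, where

$$\hat g(z)=q^k\sum_{x\in\Omega:\ x_{F_t}=z}\mu(x)\,I_x/p_x .$$

The mean of $\hat g(z)$ is $g_\Omega(z)\le2$. The covariance of $I_x/p_x$ and $I_y/p_y$ is at most $\rho^{-n}$, and it vanishes unless $x$ and $y$ share a light entry. Thus $\nu_t(\operatorname{Var}\hat g)\le\rho^{-n}\kappa$, which is small.

By Markov's inequality, some sample has $O(\rho q^k)$ entries and makes $\nu_t(|\hat g-g_\Omega|)$ small. For this sample,

$$\nu_t(g)-\lambda(g)\ge(1-o(1))\varepsilon.$$

However, $g$ is computed from the rival graph, $\rho$, the kept entries and the other true tables. So $K_t(g)=O(\rho q^k\log q)$. By (3), the same difference is at most $O(\sqrt{\rho\log q})$ plus a small term, which is $o(\varepsilon)$. This contradiction proves the claim.

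Let $a(z,e)$ be the mass of the states in $\Omega$ that have row $z$ and use entry $e$. For some rival table, the sum of $a(z,e)^2$ over $z$ and over its light entries $e$ is at least $\kappa q^{-k}/n$. Restrict $e$ to these entries. Since $\sum_e a(z,e)\le2q^{-k}$,

$$\sum_z\max_e a(z,e)\ge\kappa/(2n).$$

Pair each $z$ with a maximizing $e$. Drop the pairs of mass below $\kappa q^{-k}/(4n)$, which leaves mass at least $\kappa/(4n)$. A light entry occurs in at most $4n/(\kappa\rho)$ remaining pairs. Keeping only its heaviest pair gives a one-to-one pairing of mass at least $\rho(\kappa/4n)^2$, which is large. ∎

No coordinate $x_s$ with $s\notin F_t$ is a function of $x_{F_t}$ on a large set $\Omega$. Indeed, the pairs in $\Omega^2$ with equal rows at $t$ have mass at least $\mu(\Omega)^2q^{-k}$. By (T1) and (2), those that also agree at $s$ have mass $O(q^{-k-1}\log q)$.

Apply Lemma 6 successively to all $t\in M$. By the preceding remark, different true tables are paired with different rival tables. The rival therefore has exactly $n$ tables, and we index them by $M$ through this pairing. Write $F'_v$ for the rival family paired with $v$, and $v'$ for its regulated node.

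We call a set *matched*, under a given indexing, if $x_{F_v}$ determines $x'_{F'_v}$ on it for every $v$. Thus every large set has a large matched subset. The same remark shows that, for a large matched set, $F'_v\cap O\subseteq F_v$.

**Lemma 7.** *Let $A\ne B$ be subsets of $V$, each of which is a family or has at most $k-1$ nodes. Suppose that two $[q]$-valued functions satisfy $\alpha(x_A)=\beta(x_B)$ on a large set $\Omega$. Then their common value is a function of $x_{A\cap B}$ on a large subset of $\Omega$.*

*Proof.* Let $W$ consist of the nodes whose family is $A$ or $B$. Under the normalized measure $\mu_W$, the tuples $x_A$ and $x_B$ are conditionally independent given $x_{A\cap B}$.

Put $\ell=\lceil8/\mu(\Omega)\rceil$. Let $L(u)$ list the $\ell$ most probable values of $\alpha$ under this measure given $x_{A\cap B}=u$. Any other value has conditional probability at most $1/\ell$. Hence the event

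$$E=\{\alpha(x_A)=\beta(x_B)\notin L(x_{A\cap B})\}$$

satisfies $\mu_W(E)\le2/\ell$.

The indicator of $E$ has the form required by Lemma 5. A function of a family is supplied as a labelling of its rows. The lists, and any function of at most $k-1$ nodes, are included in $H$ at a cost of $q^{k-1+o(1)}$ bits. Removing the equations in $M\setminus W$ one at a time shows that $|\mu(E)-\mu_W(E)|$ is small.

Thus $\mu(\Omega\setminus E)\ge\mu(\Omega)/2$. On at least a fraction $1/\ell$ of this set, the common value has a fixed position in the list. ∎

Let $P$ be the set of rival nodes that are observed or belong to at least two rival families. A *chart* on $\Omega$ consists of an indexing of the rival tables by $M$ and of functions $\theta_p$, $p\in P$, such that

$$x'_p=\theta_p(x_{A_p})\text{ on }\Omega,\qquad |A_p|\le k-1,\qquad A_p\subseteq F_v\text{ whenever }p\in F'_v.$$

For observed $p$, we require that $A_p=\{p\}$ and that $\theta_p$ is the identity.

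Every large matched set has a large subset with a chart, under the same indexing. To obtain it, apply Lemma 7 repeatedly for each hidden $p\in P$, intersecting the families $F_v$ with $p\in F'_v$.

A chart defines maps

$$\Theta_v:[q]^{F_v}\to[q]^{F'_v\cap P},\qquad\Theta_v(z)=\big(\theta_p(z_{A_p})\big)_{p\in F'_v\cap P},$$

with $K(\Theta_v)=O(q^{k-1}\log q)$. From here on, put $c=1/(10n)$.

**Lemma 8.** *Let $\Omega$ be large and have a chart, and let $t\in M$. There is $D\subseteq[q]^{F_t}$ such that $K_t(D)\le q^{k-c}$, the map $\Theta_t$ is at most $q^{1-c}$-to-one on $D$, and $\{x\in\Omega:x_{F_t}\in D\}$ is large.*

*Proof.* Let $G_v$ be the set of $z$ for which $\Theta_v(z)$ extends to an entry of rival table $v$. Every $x\in\Omega$ has $x_{F_v}\in G_v$ for all $v$. Moreover, any $x\in[q]^V$ with this property has $x_O\in S'_O$. To see this, give each $p\in P$ the value $\theta_p(x_{A_p})$. Each remaining node lies in at most one family, so the extensions can be chosen separately.

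Let $g$ be the profile of $\{x_{F_v}\in G_v\text{ for all }v\ne t\}$, with $W=M$. By (5), $\lambda(g1_{G_t})\le q^{-1/5}$. Take the approximation $\tilde g$ from Lemma 5, and put

$$\varepsilon=\mu(\Omega),\qquad D_0=\{\tilde g\ge\varepsilon/4\}.$$

Then

$$\mu\{x\in\Omega:x_{F_t}\notin D_0\}\le\varepsilon/4+q^{-1/5},\qquad\lambda(D_0\cap G_t)\le8q^{-1/5}/\varepsilon.$$

Obtain $D$ from $D_0$ by removing every fiber of $\Theta_t$ that meets $D_0$ in more than $q^{1-c}$ points. Since $D$ is computed from $\tilde g$, $\varepsilon$ and $\Theta_t$, it has the required length.

The set $G_t$ is a union of fibers. By the last display, at most $q^{k-c}$ removed fibers lie in it. Listing them shows that $(D_0\setminus D)\cap G_t$ is $t$-simple. This set has small $\lambda$-mass, so the states with a row in it have small $\mu$-mass. The remaining part of $\Omega$ is large. ∎

Define the *incidence sets* $\Gamma(s)=\{v:s\in F_v\}$ for true nodes and $\Gamma'(p)=\{v:p\in F'_v\}$ for rival nodes.

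**Lemma 9.** *Suppose that a large set has a chart. Then every rival node lies in a family, and every family lies in $P$. For each $t$ there is a bijection $\sigma_t:F'_t\to F_t$ such that $\sigma_t(p)\in A_p$ and $\Gamma(\sigma_t(p))=\Gamma'(p)$.*

*Proof.* The set $D$ of Lemma 8 is $t$-simple and contains the rows of a large set of states. Hence $|D|\ge q^{k+1-o(1)}$, and $\Theta_t$ takes more than $q^k$ values.

On the other hand, for any $Q\subseteq F'_t\cap P$, the number of its values is at most $q$ to the power

$$\Big|\bigcup_{p\in Q}A_p\Big|+|F'_t\cap P|-|Q|.$$

Taking $Q=\emptyset$ shows that $F'_t$ has $k+1$ nodes, all in $P$. For general $Q$ we then get $|\bigcup_{p\in Q}A_p|\ge|Q|$. Hall's marriage theorem gives a bijection $\sigma_t$ with $\sigma_t(p)\in A_p$. By the definition of a chart, $\Gamma'(p)\subseteq\Gamma(\sigma_t(p))$.

The number of rival nodes that lie in a family is therefore

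$$\sum_t\sum_{p\in F'_t}\frac1{|\Gamma'(p)|}\ \ge\ \sum_t\sum_{s\in F_t}\frac1{|\Gamma(s)|}=|V|.$$

The rival has at most $|V|$ nodes. So it has no other nodes, and equality holds in every term. ∎

*Proof of Theorem 1(a).* Suppose that no $\eta>0$ works for all typical tables and all sufficiently large $q$. Then there is a sequence of rivals with large coverage whose families differ from those of $N$. Their covered sets have large subsets with charts.

By Lemma 9, each nonempty subset of $M$ is the incidence set of equally many nodes in the two networks: use $\sigma_t$ for any $t$ in that subset. Each observed node has the same incidence set in both, because $A_p=\{p\}$. Some bijection therefore fixes $O$ and preserves incidence sets. It carries families onto families, a contradiction. ∎

## Appendix C. Identification of the directions

*Proof of Theorem 1(b).* As above, it suffices to consider a sequence of rivals with coverage tending to $1$ and show that they are eventually isomorphic to $N$.

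**Step 1. Almost all states lie in few pieces.** A *piece* is a set of covered states equipped with an indexing of the rival tables and, for each $t$, a map $\Theta_t:[q]^{F_t}\to[q]^{F'_t}$ and a set $D_t$, such that

- $K(\Theta_t)$ and $K_t(D_t)$ are at most $q^{k-c}$;
- $\Theta_t$ is at most $q^{1-c}$-to-one on $D_t$;
- every state in the piece has $x_{F_t}\in D_t$ and $x'_{F'_t}=\Theta_t(x_{F_t})$.

By Lemmas 6–9, every large set contains a large piece. Repeatedly remove a piece of maximum mass from the covered states, until the remainder has mass below $1/\log q$. The last piece was a largest piece of a large set, so it is large. The earlier pieces have at least its mass. Hence $q^{o(1)}$ pieces cover mass $1-o(1)$.

**Step 2. Almost every row has exactly one entry.** If a row $z\in R_t$ occurs in piece $i$, associate it with the entry $\Theta^i_t(z)$ in the corresponding rival table. We first delete $o(q^k)$ rows so that no two remaining rows share an entry.

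Fix pieces $i,j$, possibly equal, and true tables $t,v$ that they pair with the same rival table. Suppose first that $t\ne v$. The rows of $t$ in piece $i$ that share an entry with a row of $v$ in piece $j$ lie in

$$D^i_t\cap(\Theta^i_t)^{-1}\big(\Theta^j_v(R_v)\big).$$

This set has at most $q^{k+1-c}$ elements and has $K_t=O(q^{k-c})$. By (3), it contains $O(q^{k-c/2})$ rows, which we delete.

Now let $t=v$. Consider the pairs of distinct tuples $z\in D^i_t$, $\bar z\in D^j_t$ with $\Theta^i_t(z)=\Theta^j_t(\bar z)$. There are at most $q^{k+2-c}$ of them. For any table at $t$, let $\Phi$ be the maximum number of disjoint such pairs among its rows. Then $\mathbb E\Phi\le q^{k-c}$, and changing one table value changes $\Phi$ by at most $1$. By (T3), $\Phi(f_t)=O(q^{k-c/2})$. Delete the rows of a maximum collection, which leaves no such pair.

Over all $i,j,t,v$ we have deleted $o(q^k)$ rows. By (4), $(1-o(1))nq^k$ undeleted rows occur in the pieces. Their sets of associated entries are nonempty and disjoint, and the rival has only $nq^k$ entries. So all but $o(q^k)$ of these rows have exactly one associated entry.

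We obtain an injective partial map $\phi$ from rows to entries. By (4) again, there is a set $\Omega^*$ of mass $1-o(1)$ in which each state uses exactly the entries $\phi(x_{F_v})$, $v\in M$.

Put $\beta=1/(2\cdot n!)$. Choose an indexing of the rival tables for which

$$\Omega^\circ=\{x\in\Omega^*:\phi(x_{F_v})\text{ lies in rival table }v\text{ for every }v\}$$

has mass at least $\beta$. This set is matched. We keep this indexing for the rest of the proof. In Steps 3–5, fix $t\in M$.

**Step 3. The entry has a short description.** Label the rows of each table $v\ne t$ by $\phi$, with a blank where $\phi$ is undefined. Define $h(x)=\bot$ unless $\phi(x_{F_v})$ is an entry of rival table $v$ for every $v\ne t$. In that case, define $h(x)\in[q]^{F'_t}$ by copying each observed coordinate from $x$, and each hidden coordinate from the first of these entries that contains it. Such an entry exists by Lemma 9.

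On $\Omega^\circ$ we have $h(x)=\phi(x_{F_t})$. On $\Omega^*\setminus\Omega^\circ$ we have $h(x)=\bot$, since a state uses one entry from each rival table.

Take $g$ and $\tilde g$ from Lemma 5 with $W=M$. Put $\gamma=\beta/4$ and

$$D=\{z:\max_{a\ne\bot}\tilde g(z,a)\ge\gamma\}.$$

For $z\in D$, let $\Theta(z)$ be the first maximizer. Both $D$ and $\Theta$ are $t$-simple.

Call $z\in R_t$ *good* if

$$\max_a|g(z,a)-\tilde g(z,a)|<\gamma/4\quad\text{and}\quad g_{S\setminus\Omega^*}(z)<\gamma/4.$$

By Markov's inequality, all but $o(q^k)$ rows are good. If a good row $z$ lies in $D$, then some state of $\Omega^*$ with row $z$ has $h(x)=\Theta(z)$. Hence $\Theta(z)=\phi(z)$, and this is an entry of rival table $t$. If a good row lies outside $D$, then $g_{\Omega^\circ}(z)\le2\gamma$. The states of $\Omega^\circ$ with a good row in $D$ therefore have mass at least $\beta/2-o(1)$.

**Step 4. Functionality restricts the rival's parents.** Let $\Psi(z)\in[q]^k$ be the part of $\Theta(z)$ on the parents of $t'$. Distinct entries of a table have distinct parent values, and $\phi$ is injective. So $\Psi$ is injective on the good rows in $D$.

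For any table at $t$ with row set $R$, put

$$\Phi=|R\cap D|-|\Psi(R\cap D)|.$$

This function is $t$-simple and changes by at most $1$ with each table value. We have $\Phi(f_t)=o(q^k)$, so (T3) gives $\mathbb E\Phi=o(q^k)$.

Write $z=(u,y)$, where $u$ holds the values of the true parents and $y$ the value of $t$. Let $p_{bu}$ be the fraction of $y\in[q]$ with $(u,y)\in D$ and $\Psi(u,y)=b$. Then

$$\mathbb E\Phi=\sum_b\mathbb E(Z_b-1)_+,$$

where $Z_b$ is a sum over $u$ of independent Bernoulli variables with means $p_{bu}$.

Put $\tau=\beta/12$ and $s_b=\sum_{u:\,p_{bu}<\tau}p_{bu}$. If $s_b\ge3\tau$, its terms split into two groups, each with sum at least $\tau$. Then $\Pr(Z_b\ge2)\ge(1-e^{-\tau})^2$, so there are only $o(q^k)$ such $b$. For every $b$, we also have $s_b\le1+\mathbb E(Z_b-1)_+$. It follows that

$$\sum_b s_b\le(3\tau+o(1))q^k.$$

Thus the $t$-simple set $\{(u,y)\in D:p_{\Psi(u,y),u}<\tau\}$ has $\lambda$-mass at most $\beta/4+o(1)$. Remove the states with a row in this set from those found in Step 3. Mass at least $\beta/4-o(1)$ remains.

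For each $u$, at most $1/\tau$ values $b$ have $p_{bu}\ge\tau$. List them in order, and select the position used by the greatest mass of remaining states. We obtain a large subset of $\Omega^\circ$ and a $t$-simple function $\psi$ such that, on this subset,

$$x'_{\mathrm{pa}(t')}=\psi(x_{\mathrm{pa}(t)}).\tag{6}$$

**Step 5. The regulated nodes correspond.** Pass to a large subset $\Omega$ with a chart. We show that, after further shrinking, the chart can be chosen with $t\notin A_p$ for every parent $p$ of $t'$.

If $p$ is observed and $t\in A_p$, then $p=t$. By (6), the rows of $\Omega$ at $t$ lie in the $t$-simple set $\{(u,y):y=\psi_p(u)\}$. This set has $\lambda$-mass $1/q$, which contradicts the largeness of $\Omega$.

Suppose that $p$ is hidden and $t\in A_p$. Put $\ell=\lceil4/\mu(\Omega)\rceil$. For each value of $z_{A_p-t}$, list the $\ell$ most frequent values of $\theta_p$ as $z_t$ ranges over $[q]$. Consider the tuples $z=(u,y)$ for which $\theta_p(z_{A_p})=\psi_p(u)$ and this value is not on the list. They form a $t$-simple set of $\lambda$-mass at most $1/\ell$.

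By (6), $x'_p$ is therefore on the list for at least half of $\Omega$. Fixing its position in the list makes $x'_p$ a function of $x_{A_p-t}$ on a large subset. Replace $A_p$ by $A_p-t$, and repeat for the other parents.

Apply Lemma 9 to the resulting chart. No parent of $t'$ can be mapped to $t$, so $\sigma_t(t')=t$ and $\Gamma'(t')=\Gamma(t)$. The families $F_t$ and $F'_t$ have the same observed nodes, and $\sigma_t$ fixes them. So if either $t$ or $t'$ is observed, then $t'=t$.

These conclusions hold for every $t$ under one indexing. Each incidence set belongs to equally many hidden nodes in the two networks. The map $t'\mapsto t$ therefore extends to a bijection that fixes $O$ and preserves incidence sets. It preserves each family and its regulated node, so it is an isomorphism. Finally, take $\eta$ small enough for both (a) and (b). ∎

## Appendix D. Dose–response networks and sampling

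*Proof of Theorem 2.* All hidden nodes are regulated. If each has a child, a nonempty set of hidden nodes meets its own families and the family of a child of its last member in topological order. This gives (R1). A childless hidden node violates (R1).

If $\mathrm{pa}(j)\subseteq F_i$ for distinct regulated nodes $i,j$, then $|F_i\cup F_j|\le k+2$, which violates (R2). Suppose that there is no such pair, and let $i,j$ be the first two members of $W\subseteq M$ in topological order. The $k$ parents of $i$ lie outside $W$. So does any parent of $j$ outside $F_i$. This gives (R2).

Let $N$ be resolvable. By Theorem 1(a), we may identify the nodes and families of a candidate with coverage at least $q^{-\eta}$ with those of $N$. The sources coincide, so $v\mapsto v'$ is a permutation of $M$ with $v'\in F_v$. Induction along a topological order of $N$ gives $v'=v$.

If $N$ is not resolvable, there are three cases.

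1. *A hidden node has no child.* Delete it. The coverage is $1$.
2. *$\mathrm{pa}(j)\subseteq F_i$ and $i\in\mathrm{pa}(j)$.* Give $j$ the parents of $i$, and substitute $f_i$ into $f_j$. The coverage is $1$.
3. *$\mathrm{pa}(j)=\mathrm{pa}(i)$.* Choose $p\in\mathrm{pa}(i)$ and give $j$ the parents $F_i-p$. With high probability, every tuple on $F_i-p$ extends to at most $\log q$ rows of table $i$, since the failure probability is at most $q^k/\lfloor\log q\rfloor!$. Let the new table evaluate $f_j$ at the extension of greatest mass. The coverage is at least $1/\log q$.

All three networks are acyclic. The first has fewer nodes than $N$. For the others, define the depth of a node as the length of the longest path ending there. The sum of depths strictly decreases in the second case and strictly increases in the third. So none is isomorphic to $N$. ∎

*A reversed table.* In the cascade, make $x_4$ a source and $x_1$ a function of $(x_3,x_4)$. Keep one true row for each pair $(x_3,x_4)$ that occurs, and complete the table arbitrarily. This rival is acyclic with three sources. It is not isomorphic to $N$, because the observed node $x_1$ is now regulated. By (T3), with high probability it keeps $(1-1/e+o(1))q^2$ rows. By (4), its coverage is at least $1-1/e-o(1)$.

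*Proof of Theorem 3.* Condition on typical tables. Up to the names of hidden nodes, there are $O(q^{nq^k})$ rivals.

(a) Every non-isomorphic rival has coverage below $1-\eta$. For large $C$, Hoeffding's inequality and a union bound show that, with high probability, each contains at most $(1-3\eta/4)T$ of the original observations. After the replacements, each contains at most $(1-\eta/2)T$. The true network contains at least $(1-\eta/4)T$.

(b) By Theorem 2, a non-isomorphic candidate predicts a recorded level with probability at most $q^{-\eta}+q^{-1}\le2q^{-\eta}$. The probability that it succeeds at least $\delta^2T/2$ times is at most

$$2^T(2q^{-\eta})^{\delta^2T/2}.$$

For $C=4n/(\eta\delta^2)$, a union bound shows that with high probability this happens for no such candidate.

For any candidate,

$$\frac{\chi_f^2}{qT}\le\frac1T\sum_i\max_jT_{ij}.$$

The right side is the success rate after the readout table is composed with the best map $[q]\to[q]$. This composition is another candidate with the same graph. Hence every non-isomorphic candidate has $\chi_f^2/(qT)<\delta^2/2$.

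For the true network, Cauchy–Schwarz gives

$$\frac{\chi_f^2}{qT}\ge\Big(\frac1T\sum_iT_{ii}\Big)^2-\sum_j\Big(\frac{T_{\cdot j}}T\Big)^2.$$

With high probability, the first term is at least $\delta^2-o(1)$. The second has mean at most $1/T$ plus the probability that two independent recorded levels agree. That probability is $O(q^{-1}\log q)$ by (T1), since $d_M(B)\ge1$ for every nonempty $B$. So with high probability the true network has $\chi_f^2/(qT)\ge\delta^2-o(1)$, and it scores higher than every non-isomorphic candidate. ∎
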